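# SHARP LIMITS ON WEIGHTED APPROXIMATIONS TO THE LASSO SURVEY REGRESSION ESTIMATOR IN DOMAINS DEFINED BY INDEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

Forest inventories and other multipurpose surveys release one set of weights, from which users estimate totals for domains of their own choosing. McConville, Breidt, Lee, and Moisen (2017) built weights from the lasso and found by simulation that much of its efficiency was lost in domains. We determine how much loss is unavoidable, even for weights that depend on the study variable. We assume independent uniform covariates, a sparse positive linear mean, equal inclusion probabilities, and domains defined by interval conditions on the covariates. Loss is mean squared distance from the oracle difference estimator, scaled so that Horvitz-Thompson weights lose one under Bernoulli sampling.

Suppose first that there are $p=n^{\alpha+o(1)}$ covariates, that $1/\alpha$ is not an integer, and that $\log N=n^{o(1)}$. We give an explicit lower bound on the largest loss over domains of a given shape. It holds for every equal probability design and all consistent weights, and it is attained under Bernoulli sampling. Its supremum over shapes with population share $\theta$ is the probability that a Poisson variable with mean $\log(1/\theta)$ exceeds $1/\alpha$.

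Suppose next that $p\ge2$ is fixed and sampling is Bernoulli, and consider all domains with expected sample size at least $\nu$. If $\nu/(\log n)^{p-1}\to\infty$, one set of weights has vanishing loss in all of them. If this ratio tends to zero, no weights with bounded design effect improve asymptotically on the largest loss of the Horvitz-Thompson weights.

KEYWORDS: Calibration estimation; Domain estimation; Efficiency bound; Lasso; Model-assisted inference; Random matrices.

## 1. INTRODUCTION

### 1.1 Domain Estimation with Survey Weights

Let $U=\{1,\dots,N\}$ be a finite population, and let $t_A=\sum_{j\in A}y_j$ be the total of a study variable over a domain $A\subset U$. Covariates $\boldsymbol x_j=(x_{j1},\dots,x_{jp})$ are known for all $j\in U$. A sample $s$ is drawn with membership indicators $I_j$ and common inclusion probability $\pi=n/N$, where $n$ is the expected sample size. Write $\delta_j=I_j/\pi-1$ and $v=\operatorname{Var}(\delta_j)=1/\pi-1$.

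Under a working model $y_j=m_j+e_j$ with known means $m_j$, one would use the difference estimator

$$\hat t_{A,\rm diff}=\sum_{j\in A}m_j+\sum_{j\in s\cap A}\frac{y_j-m_j}{\pi}.\tag{1}$$

Substituting lasso predictions for the $m_j$ gives the natural domain version of the estimator of McConville et al. (2017). In the setting of lemma 3.2 below, it is asymptotically equivalent to (1) in every domain, however small.

A user of a weighted data file computes instead

$$\hat t_A(w)=\sum_{j\in s\cap A}w_jy_j.\tag{2}$$

We allow the weights to be arbitrary real functions of $s$, the sampled $y$ values, and the covariates of the whole population. In our lower bounds they may also use the true means, unless stated otherwise. They may not depend on $A$.

### 1.2 Weights and the Lasso

McConville et al. (2017, section 3) obtained weights from the lasso in two ways: by the model calibration of Wu and Sitter (2001) and by a ridge approximation. Both performed well for the population total. In their section 4.5, both were much less efficient than the lasso for domains, including domains defined by ranges of a covariate. A short list of domains can be added to the calibration constraints. We ask whether better weights can close the gap when the domain is named only after the weights are released.

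Later theory for high-dimensional model-assisted estimation concerns population totals (Ta, Shao, Li, and Wang 2020; Dagdoug, Goga, and Haziza 2023). For domains, Estevao and Särndal (1999, 2004) and Ferreira (2026) show that auxiliary information used only at the population level brings little gain. Ben-Michael, Feller, and Hartman (2021) construct weights that approximately balance interactions. These papers study particular classes of estimators and do not bound what arbitrary weights can achieve.

The closest lower bounds that we know come from other fields. Kasiviswanathan, Rudelson, Smith, and Ullman (2010) and Liberty, Mitzenmacher, Thaler, and Ullman (2016) bound the accuracy of private or compressed releases of contingency tables, using random matrices related to ours. Their bounds give orders of magnitude, whereas efficiency is a matter of constants. Cytrynbaum (2026) bounds covariate balance over all experimental designs for the unadjusted estimator. Ghorbani, Mei, Misiakiewicz, and Montanari (2021) show that kernel regression on $n$ independent points in dimension $p$ learns only polynomials of degree below $\log n/\log p$. The same cutoff appears in theorem 2.1, where we obtain the exact constant and allow the sample to be chosen after inspecting the covariates. The exponent $p-1$ in theorem 2.3 counts shapes of boxes, as in the discrepancy argument of Roth (1954).

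### 1.3 Measuring the Cost of Weights

Let $\mathrm E$ denote expectation over the sample and the residuals, with the covariates held fixed. Define

$$\Delta_A=\hat t_A(w)-\hat t_{A,\rm diff},\qquad V_A=v\sum_{j\in A}m_j^2,\qquad L_A(w)=\frac{\mathrm E\Delta_A^2}{V_A}.$$

Under Bernoulli sampling, $V_A$ is the anticipated variance that (1) saves over the Horvitz-Thompson estimator, and the weights $1/\pi$ have loss $L_A=1$.

Suppose the residuals are independent of one another and of $s$, with mean zero and variance $\sigma^2$. If $b_A$ is the design bias of (2) given the residuals, then

$$\mathrm E\{\hat t_A(w)-t_A\}^2=v\sigma^2|A|+L_A(w)V_A+2v\,\mathrm E\Big(b_A\sum_{j\in A}e_j\Big).\tag{3}$$

The argument is that of Godambe and Joshi (1965). We have $\hat t_{A,\rm diff}-t_A=\sum_A\delta_je_j$ with $\delta_j=vI_j-(1-I_j)$. Since $\Delta_A$ does not involve nonsampled residuals, $\mathrm E(\Delta_A\delta_je_j)=v\mathrm E(\Delta_Ae_j)=v\mathrm E(b_Ae_j)$.

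Thus $L_A$ is exactly the fraction of the saving $V_A$ forfeited by design-unbiased weights. When $\sigma=0$, this holds for all weights.

## 2. ASYMPTOTIC EFFICIENCY OF SURVEY WEIGHTS IN DOMAINS

We state the assumptions in section 2.1 and the results in section 2.2. Upper bounds are proved in section 3 and lower bounds in section 4.

### 2.1 Design and Population Assumptions

Assume the following as $N\to\infty$.

**D1.** All inclusion probabilities equal $\pi=n/N$, with $n\to\infty$ and $\limsup\pi<1$. The design may depend on the covariates.

**D2.** The $x_{jl}$ are independent and uniform on $[0,1]$.

**D3.** $y_j=m_j+e_j$, where $m_j=\beta_0+\sum_{l\in M}\beta_lx_{jl}$. The size $d$ of $M$ and the coefficient values are fixed, with $\beta_l\ne0$ for $l\in M$. The mean function is positive on the closed unit cube. The $e_j$ are independent draws from a fixed bounded distribution with mean zero, independent of the covariates and the sample.

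For a growing number of covariates we add:

**D4.** $\log p/\log n\to\alpha\in(0,\infty)$ and $\log N=n^{o(1)}$.

Fix any sequence $\eta_N\to0$. We call weights *consistent* if $\mathrm E|\Delta_A|\le\eta_NN$ for every domain $\{j:x_{jl}\le t\}$, including $U$. "With high probability" means with probability tending to one under (D2). The letter $C$ denotes constants that do not depend on $N$.

**Remark 1.** Assumption (D1) places no condition on joint inclusion probabilities. It covers equal probability designs that are stratified, systematic, or balanced on the covariates.

**Remark 2.** Assumptions (D2) and (D3) make estimation easy, since the model is correct and has few terms. The losses below come entirely from the form (2).

**Remark 3.** Since $\mathrm E|\hat t_{A,\rm diff}-t_A|=O(N/\sqrt n)$, consistency asks only that one-way marginal totals be estimated with mean absolute error $o(N)$, uniformly.

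### 2.2 Asymptotic Results

Fix $r$ and $\boldsymbol\tau\in(0,1)^r$. Let $\mathcal A(\boldsymbol\tau)$ consist of all domains obtained by restricting $r$ distinct covariates to intervals of lengths $\tau_1,\dots,\tau_r$. Their population share is approximately $\theta=\prod_i\tau_i$. Define

$$\psi_k(\boldsymbol\tau)=\Pr(X_1+\dots+X_r>k),$$

where the $X_i$ are independent Bernoulli variables with means $1-\tau_i$. This is the fraction of the squared norm of the domain indicator carried by interactions of order greater than $k$.

**Theorem 2.1** *Assume (D1)–(D4). Fix an integer $k\ge0$ and $\varepsilon>0$.*

*(a) If $\alpha(k+1)>1$, then with high probability, simultaneously for all designs and all consistent weights,*
$$\max_{A\in\mathcal A(\boldsymbol\tau)}L_A(w)\ge\psi_k(\boldsymbol\tau)-\varepsilon.$$

*(b) If $\alpha k<1$ and sampling is Bernoulli, then with high probability, simultaneously for all positions of $M$, the lasso-based weights $w^*$ of section 3.2 satisfy*
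$$\max_{A\in\mathcal A(\boldsymbol\tau)}L_A(w^*)\le\psi_k(\boldsymbol\tau)+\varepsilon.$$
*They are consistent with $\eta_N=O(n^{-1/2})$, and they require no knowledge of $\boldsymbol\tau$, $M$, or the coefficients.*

When $1/\alpha$ is not an integer, both parts apply with $k=\lfloor1/\alpha\rfloor$, so the minimax loss under Bernoulli sampling converges to $\psi_k(\boldsymbol\tau)$. The least favorable shapes give a simple formula.

**Corollary 1** *Over all $r$ and $\boldsymbol\tau$ with $\prod_i\tau_i=\theta$,*
$$\inf\{1-\psi_k(\boldsymbol\tau)\}=\theta\sum_{i=0}^k\frac{\{\log(1/\theta)\}^i}{i!}.\tag{4}$$

*Proof.* Write $X_i=\min(1,Y_i)$, with independent Poisson variables $Y_i$ of mean $\log(1/\tau_i)$. Then $\sum X_i\le\sum Y_i$, which is Poisson with mean $\log(1/\theta)$. For $\tau_i=\theta^{1/r}$ and $r\to\infty$, the law of $\sum X_i$ converges to this Poisson law. ∎

**Table 1. Limiting Fraction (4) of the Lasso's Gain Retained by the Best Weights**

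| Number of covariates | $k$ | $\theta=0.5$ | $\theta=0.1$ | $\theta=0.01$ |
|---|---|---|---|---|
| $\alpha>1$ | 0 | 0.50 | 0.10 | 0.01 |
| $1/2<\alpha<1$ | 1 | 0.85 | 0.33 | 0.06 |
| $1/3<\alpha<1/2$ | 2 | 0.97 | 0.60 | 0.16 |
| $1/4<\alpha<1/3$ | 3 | 0.99 | 0.80 | 0.32 |

For a domain defined by covariates outside $M$, the usual linearization of model calibration gives a retained fraction of $\theta$. This is the first row of table 1, so it cannot be improved uniformly when $\alpha>1$. It can be improved when $\alpha<1$, but some loss remains for every $\alpha>0$.

Weights that ignore $y$, as generalized regression weights do, pay a further price. Put $\psi_{-1}=1$.

**Theorem 2.2** *Assume (D1)–(D4) and $\alpha(k+1)>1$, and fix $\varepsilon>0$. Let $m_j=h(x_{jl})$ for a fixed nonconstant linear function $h$ and an unknown $l$. Put $\kappa=1-(\int_0^1h)^2/\int_0^1h^2$. With high probability, for all designs and all weights that depend only on $s$ and the covariates and satisfy $\mathrm E|\sum_sw_j-N|\le\eta_NN$,*
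$$\max_l\max_{A\in\mathcal A(\boldsymbol\tau)}L_A(w)\ge(1-\kappa)\psi_k(\boldsymbol\tau)+\kappa\psi_{k-1}(\boldsymbol\tau)-\varepsilon.$$

For $k\le r$ we have $\psi_{k-1}>\psi_k$. Dependence on the study variable is then necessary to attain the bound of theorem 2.1.

We now keep $p$ fixed, as McConville et al. (2017) do, and let the domains shrink. A *box* is a domain defined by restricting each covariate to an interval. Let $\mathcal B(\nu)$ be the set of boxes with expected sample size $\pi|A|\ge\nu$, where $1\le\nu\le n$. Weights have *bounded design effect* if $\mathrm E\sum_s(\pi w_j)^2\le Dn$ for a fixed $D$.

**Theorem 2.3** *Assume (D1)–(D3) with $p\ge2$ fixed. Put $Q=(\log n)^{p-1}$ and fix $\varepsilon>0$.*

*(a) Suppose that either (i) $\pi$ is bounded away from zero and the covariance matrix of $(I_j)$ has bounded eigenvalues, or (ii) sampling is Bernoulli with $\pi\to0$. If $\nu=o(Q)$, then with high probability all weights with bounded design effect satisfy*
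$$\max_{A\in\mathcal B(\nu)}L_A(w)\ge1-\varepsilon.$$
*In case (i), if $\nu=o(Q/\log\log n)$, the same holds for all weights without restriction.*

*(b) If sampling is Bernoulli and $\nu/Q\to\infty$, then with high probability the design-unbiased weights of section 3.3 have bounded design effect and satisfy $\max_{A\in\mathcal B(\nu)}L_A(w)\le\varepsilon$.*

Case (i) includes simple random sampling with a fixed sampling fraction. Below the threshold, the expected domain sample size may tend to infinity, and yet no weights in the stated class retain a fixed fraction of the gain in all such domains.

## 3. WEIGHTS THAT ATTAIN THE BOUNDS

Sampling is Bernoulli throughout this section. For $\boldsymbol f\in\mathbb R^N$, let $\boldsymbol f_A$ equal $\boldsymbol f$ on $A$ and zero elsewhere. Unmarked norms are Euclidean.

### 3.1 Weights via a Population Smoother

Let $\boldsymbol H$ be a symmetric $N\times N$ matrix, determined by the covariates, with $0\preceq\boldsymbol H\preceq\mathbf I$. Define

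$$w_j=\frac1\pi\Big(1-\sum_{i\in U,\ i\ne j}H_{ij}\delta_i\Big).\tag{5}$$

Deleting the diagonal to remove bias is a device from higher-order influence functions (Robins, Li, Tchetgen Tchetgen, and van der Vaart 2008). We need a bound that involves only the leverages within the domain.

**Lemma 3.1** *Under (D1) and (D3), the weights (5) are design unbiased, $\mathrm E\sum_s(\pi w_j-1)^2\le\operatorname{tr}\boldsymbol H$, and for every $A\subset U$,*
$$\Big(\frac{\mathrm E\Delta_A^2}{v}\Big)^{1/2}\le\|(\mathbf I-\boldsymbol H)\boldsymbol m_A\|+C\Big(\frac1\pi\sum_{j\in A}H_{jj}\Big)^{1/2}.\tag{6}$$

*Proof.* The weight $w_j$ is independent of $I_j$, so $\mathrm E(I_jw_j)=1$. Also $\mathrm E\{I_j(\pi w_j-1)^2\}\le\pi v(\boldsymbol H^2)_{jj}\le H_{jj}$.

Substituting $I_j/\pi=1+\delta_j$ in (2) gives
$$\Delta_A=\boldsymbol\delta^T(\mathbf I-\boldsymbol H)\boldsymbol m_A-\boldsymbol\delta^T\boldsymbol H\boldsymbol e_A+\sum_{j\in A}H_{jj}\delta_jy_j-\sum_{j\in A}\sum_{i\ne j}H_{ij}\delta_i\delta_jy_j.$$
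The first term has second moment $v\|(\mathbf I-\boldsymbol H)\boldsymbol m_A\|^2$. The next two have second moments at most $Cv\sum_A(\boldsymbol H^2)_{jj}$. The products $\delta_i\delta_j$, $i<j$, are orthogonal, so the last has second moment at most $Cv^2\sum_A(\boldsymbol H^2)_{jj}$. Now use $\boldsymbol H^2\preceq\boldsymbol H$ and $1+v=1/\pi$. ∎

### 3.2 Weights via Lasso Selection and Interactions

Standardize the covariates as $\tilde x_{jl}=\sqrt{12}(x_{jl}-1/2)$, put $\tilde x_{j0}=1$, and let $\tilde{\boldsymbol\beta}$ be the corresponding true coefficients. Let $\hat{\boldsymbol\beta}$ minimize
$$\pi^{-1}\sum_{j\in s}(y_j-\tilde{\boldsymbol x}_j^T\boldsymbol b)^2+2Nn^{-1/4}\sum_{l\ge1}|b_l|$$
over $\boldsymbol b$, and let $\hat M$ be the set of selected covariates. The next lemma is the standard primal-dual argument (Wainwright 2009).

**Lemma 3.2** *Assume (D1)–(D3) and $\log p=O(\log n)$. With high probability, for every position of $M$, the event that $\hat M=M$ and $\|\hat{\boldsymbol\beta}-\tilde{\boldsymbol\beta}\|\le Cn^{-1/4}$ has conditional probability at least $1-\exp(-n^{1/3}/C)$ given the covariates.*

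*Proof.* Put $\hat{\boldsymbol C}=n^{-1}\sum_s\tilde{\boldsymbol x}_j\tilde{\boldsymbol x}_j^T$ and $\hat{\boldsymbol g}=n^{-1}\sum_s\tilde{\boldsymbol x}_je_j$. By Bernstein's inequality, all entries of $\hat{\boldsymbol C}-\mathbf I$ and $\hat{\boldsymbol g}$ are at most $n^{-1/3}$ in absolute value, outside an event of unconditional probability $\exp(-n^{1/3}/C)$. Markov's inequality gives the conditional version.

Let $M_0=M\cup\{0\}$, and let $\boldsymbol\zeta$ hold the signs of the active coefficients, with zero for the intercept. Consider the vector that vanishes off $M_0$ and on $M_0$ equals
$$\tilde{\boldsymbol\beta}_{M_0}+\hat{\boldsymbol C}_{M_0M_0}^{-1}(\hat{\boldsymbol g}_{M_0}-n^{-1/4}\boldsymbol\zeta).$$
It is within $O(n^{-1/4})$ of $\tilde{\boldsymbol\beta}$, so it has the correct signs and satisfies the optimality conditions on $M_0$. Off $M_0$, its residual correlations are $O(n^{-1/3})$, strictly below the threshold $n^{-1/4}$. Hence it is a minimizer. All minimizers have the same fitted values on $s$, so all vanish off $M_0$, and invertibility gives uniqueness. ∎

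On this event, the lasso domain estimator differs from (1) by $\sum_{l\in M_0}(\tilde\beta_l-\hat\beta_l)\sum_A\delta_j\tilde x_{jl}=o_{\rm p}(V_A^{1/2})$. This is the equivalence asserted in section 1.1.

Divide $[0,1]$ into $J=\lceil\log n\rceil$ equal intervals. Consider all step functions on this grid that depend on the covariates in $M$ and on at most $k$ others. Let $\boldsymbol H(M)$ be the orthogonal projection onto the span of their vectors of population values. Define $w^*$ by (5) with $\boldsymbol H=\boldsymbol H(\hat M)$.

*Proof of theorem 2.1(b).* For any projection $\boldsymbol H$, (5) gives $|\Delta_A|\le CN^4$. By lemma 3.2 and (D4), replacing $\hat M$ by $M$ changes $\mathrm E\Delta_A^2$ by $o(1)$. So take $\boldsymbol H=\boldsymbol H(M)$.

Since $\operatorname{tr}\boldsymbol H\le(p+1)^kJ^{d+k}=o(n)$, the last term of (6) is $o(\sqrt N)$. In particular $\mathrm E\Delta_A^2\le CvN$ for every $A$, which gives consistency.

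Given $A\in\mathcal A(\boldsymbol\tau)$, move its endpoints to the nearest grid points, and replace the mean function by a grid step function within $C/J$ of it. The resulting approximation to $\boldsymbol m_A$ has the form
$$f=g(\boldsymbol x_M)\prod_{i\in F}(\tau_i'+\xi_i).$$
Here $F$ indexes the conditions on covariates outside $M$, $\tau_i'=\tau_i+O(1/J)$, and $\xi_i$ is a centered interval indicator with variance $\tau_i'(1-\tau_i')$.

Expand the product. Terms with at most $k$ factors $\xi_i$ lie in the range of $\boldsymbol H$. By orthogonality, the sum $f_>$ of the other terms satisfies
$$\int f_>^2=\psi_k(\boldsymbol\tau_F')\int f^2\le\{\psi_k(\boldsymbol\tau)+o(1)\}\int f^2.$$

As $A$ and $M$ vary, there are $n^{O(1)}$ such functions, all uniformly bounded. By Hoeffding's inequality, with high probability the population means of all $f^2$, all $f_>^2$, and all indicators of single grid intervals are within $n^{-1/3}$ of their integrals. Consequently $\|\boldsymbol m_A-\boldsymbol f\|^2=O(N/J)$ and $\|\boldsymbol m_A\|^2\ge N/C$, uniformly. Thus $\|(\mathbf I-\boldsymbol H)\boldsymbol m_A\|^2\le\{\psi_k(\boldsymbol\tau)+o(1)\}\|\boldsymbol m_A\|^2$, and (6) completes the proof. ∎

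### 3.3 Weights via Ridge-Combined Poststratification

Let $p\ge2$ be fixed and $\nu/Q\to\infty$. Decreasing $\nu$ enlarges $\mathcal B(\nu)$, so we may assume $\nu\le Q^2$. Choose an integer $\ell$ such that $\nu_0=n2^{-\ell}$ lies between $\sqrt{\nu Q}$ and $2\sqrt{\nu Q}$.

Each vector $\boldsymbol a$ of $p$ nonnegative integers with sum $\ell$ defines a poststratification into dyadic cells with sides $2^{-a_l}$. There are $O(Q)$ such vectors. Let $\boldsymbol P_{\boldsymbol a}$ be the projection that replaces population values by their cell means. We use (5) with
$$\boldsymbol H=\boldsymbol\Gamma(\boldsymbol\Gamma+\omega\mathbf I)^{-1},\qquad\boldsymbol\Gamma=\sum_{\boldsymbol a}\boldsymbol P_{\boldsymbol a},\qquad\omega=(Q/\nu)^{1/4}\to0.$$

*Proof of theorem 2.3(b).* Since $\nu_0/\log n\to\infty$, Chernoff's bound shows that with high probability every cell contains between $N2^{-\ell-1}$ and $N2^{-\ell+1}$ units. As $\boldsymbol H\preceq\boldsymbol\Gamma/\omega$,
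$$H_{jj}/\pi\le CQ/(\omega\nu_0)\le C\omega.$$
The last term of (6) is therefore $o(|A|^{1/2})$. Also $\operatorname{tr}\boldsymbol H=o(n)$, so the design effect is bounded.

For each $\boldsymbol a$,
$$(\mathbf I-\boldsymbol H)^2\preceq\omega(\boldsymbol\Gamma+\omega\mathbf I)^{-1}\preceq\omega(\boldsymbol P_{\boldsymbol a}+\omega\mathbf I)^{-1}.$$
Hence $\|(\mathbf I-\boldsymbol H)\boldsymbol m_A\|\le\|(\mathbf I-\boldsymbol P_{\boldsymbol a})\boldsymbol m_A\|+\omega^{1/2}\|\boldsymbol m_A\|$. It remains to choose $\boldsymbol a$.

Consider a box with sides $u_l$ and volume $\gamma2^{-\ell}$, where $\gamma\ge1$. The numbers $\log_2(\gamma^{1/p}/u_l)$ are nonnegative and sum to $\ell$. Round each up or down, preserving the sum, to obtain $\boldsymbol a$. Each side of the box then spans between $\gamma^{1/p}/2$ and $2\gamma^{1/p}$ cell lengths. The box meets $O(\gamma)$ cells, of which $O(\gamma^{1-1/p})$ are cut by its boundary, and the cells have diameter $O(\gamma^{-1/p})$.

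A box with $\gamma<1$ lies inside one with $\gamma=1$, so every box satisfies $\pi|A|\le C\nu_0\max(\gamma,1)$. For $A\in\mathcal B(\nu)$ this forces $\gamma\ge\nu/(C\nu_0)\to\infty$. Treating interior and boundary cells separately gives $\|(\mathbf I-\boldsymbol P_{\boldsymbol a})\boldsymbol m_A\|^2\le C\gamma^{-1/p}|A|$. Since $\|\boldsymbol m_A\|^2\ge|A|/C$, (6) gives $L_A\to0$ uniformly. ∎

## 4. LOWER BOUNDS FOR SURVEY WEIGHTS

Put $c_j=I_j(w_jy_j-e_j/\pi)-m_j$ and $z_j=\delta_jm_j$. Then $\Delta_A=\sum_Ac_j$, and $c_j=-m_j$ for $j\notin s$. Checking sampled and nonsampled units separately gives

$$\boldsymbol c^T\boldsymbol z=v\,\boldsymbol c^T\boldsymbol m+\frac1\pi\sum_{j\notin s}m_j^2.\tag{7}$$

Both $\|\boldsymbol z\|^2$ and the last term have expectation $V_U$, which is of order $N^2/n$. Because $x=1-\int_0^11\{x\le t\}\,dt$,

$$\mathrm E|\boldsymbol c^T\boldsymbol m|\le C\max_{l,t}\mathrm E|\Delta_{\{j:x_{jl}\le t\}}|.\tag{8}$$

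These relations prevent $\boldsymbol c$ from being short. The main task is to show that its length cannot be hidden from the domains.

### 4.1 A Growing Number of Covariates

The first lemma is a restricted isometry bound for independent columns, in the manner of Adamczak, Litvak, Pajor, and Tomczak-Jaegermann (2011). It holds for all $\boldsymbol c$ at once, which is why the design can be arbitrary.

**Lemma 4.1** *Let $\phi_1,\dots,\phi_N$ be independent random vectors in a Euclidean space. Suppose $\|\phi_j\|\le1$ and $\Pr(|\langle\phi_j,g\rangle|>\gamma\|g\|)\le N^{-7}$ for every fixed $g$. With probability $1-O(N^{-2})$, for all $\boldsymbol c\in\mathbb R^N$,*
$$\Big|\sum_{i\ne j}c_ic_j\langle\phi_i,\phi_j\rangle\Big|\le C\gamma\|\boldsymbol c\|_1\big(\sqrt{\log N}\,\|\boldsymbol c\|+\gamma\|\boldsymbol c\|_1\big).$$

*Proof.* Write $\Phi\boldsymbol c=\sum c_j\phi_j$. For $\boldsymbol u\in\{0,\pm1\}^N$, let $|\boldsymbol u|$ be the size of its support. Call an index $i$ outside the support *exceptional* for $\boldsymbol u$ if $|\langle\phi_i,\Phi\boldsymbol u\rangle|>\gamma\|\Phi\boldsymbol u\|$.

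If $|\boldsymbol u|=a\ge1$, condition on the vectors in its support. The probability of at least $a/2$ exceptional indices is at most $(N\cdot N^{-7})^{\lceil a/2\rceil}\le N^{-3a}$. There are at most $(2N)^a$ such $\boldsymbol u$. So with probability $1-O(N^{-2})$, every nonzero $\boldsymbol u$ has fewer than $|\boldsymbol u|/2$ exceptional indices. We work on this event.

Let $F(a)=\max_{|\boldsymbol u|\le a}\|\Phi\boldsymbol u\|$. Take $\boldsymbol u_0,\boldsymbol u_1$ with disjoint supports and $|\boldsymbol u_0|\ge|\boldsymbol u_1|$. Define $\boldsymbol u_{t+2}$ as the restriction of $\boldsymbol u_t$ to the indices exceptional for $\boldsymbol u_{t+1}$. Then $|\boldsymbol u_{t+2}|\le|\boldsymbol u_{t+1}|/2$, and
$$|\langle\Phi\boldsymbol u_t,\Phi\boldsymbol u_{t+1}\rangle|\le\gamma|\boldsymbol u_t|F(|\boldsymbol u_1|)+|\langle\Phi\boldsymbol u_{t+1},\Phi\boldsymbol u_{t+2}\rangle|.$$
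The sequence reaches zero, and summing gives

$$|\langle\Phi\boldsymbol u_0,\Phi\boldsymbol u_1\rangle|\le3\gamma|\boldsymbol u_0|F(|\boldsymbol u_1|).\tag{9}$$

For any $\boldsymbol c$, the sum in the lemma is four times the average of $\langle\Phi\boldsymbol c_S,\Phi\boldsymbol c_{U\setminus S}\rangle$ over all $S\subset U$. Applying this and (9) to vectors in $\{0,\pm1\}^N$ gives $F(a)^2\le a+12\gamma aF(a)$. Hence $F(a)\le\sqrt a+12\gamma a$. For any disjointly supported $\boldsymbol u,\boldsymbol u'$, it follows that
$$|\langle\Phi\boldsymbol u,\Phi\boldsymbol u'\rangle|\le3\gamma\big(|\boldsymbol u||\boldsymbol u'|^{1/2}+|\boldsymbol u'||\boldsymbol u|^{1/2}+12\gamma|\boldsymbol u||\boldsymbol u'|\big).$$

Finally, write $\boldsymbol c=\int_0^\infty\boldsymbol u(t)\,dt$ with $u_j(t)=\operatorname{sign}(c_j)1\{|c_j|>t\}$. Then $\int|\boldsymbol u(t)|\,dt=\|\boldsymbol c\|_1$. If $c_j^*$ is the decreasing rearrangement of $|c_j|$,
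$$\int|\boldsymbol u(t)|^{1/2}dt=\sum_jc_j^*(\sqrt j-\sqrt{j-1})\le(1+\log N)^{1/2}\|\boldsymbol c\|.$$
Use this representation for $\boldsymbol c_S$ and $\boldsymbol c_{U\setminus S}$, integrate the preceding bound, and average over $S$. ∎

Fix measurable functions $h_1,\dots,h_q:[0,1]\to[0,1]$ with means $\mu_i$ and variances $\sigma_i^2$. Take $q$ disjoint blocks of $b=\lfloor p/q\rfloor$ covariates. Let $T=(l_1,\dots,l_q)$ contain one index from each block, and write $\operatorname{ave}_T$ for the uniform average. Put
$$f_j(T)=\prod_{i=1}^qh_i(x_{jl_i}),\qquad W=\sum_{\substack{S\subset\{1,\dots,q\}\\|S|>k}}\ \prod_{i\in S}\sigma_i^2\prod_{i\notin S}\mu_i^2.$$

**Lemma 4.2** *Assume (D2), (D4), and $\alpha(k+1)>1$. For each $\varepsilon>0$, with high probability, for all $\boldsymbol c\in\mathbb R^N$,*
$$\operatorname{ave}_T\Big\{\sum_jc_jf_j(T)\Big\}^2\ge(W-\varepsilon)\|\boldsymbol c\|^2-\frac{\varepsilon\|\boldsymbol c\|_1^2}{n\log n}.$$
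*Moreover, with high probability, $\operatorname{ave}_Tf_j(T)^2=\prod_i(\mu_i^2+\sigma_i^2)+o(1)$ uniformly in $j$.*

*Proof.* Give functions of $T$ the inner product defined by $\operatorname{ave}_T$, and take their analysis of variance decomposition in the factors $l_1,\dots,l_q$. Let $\phi_j$ be the projection of $f_j$ onto the interactions of order greater than $k$. Then $\|\phi_j\|\le1$, and the left side of the inequality is at least $\|\sum c_j\phi_j\|^2$.

Because $f_j$ is a product, $\|\phi_j\|^2$ equals $W$ with $\mu_i,\sigma_i^2$ replaced by the empirical mean and variance of $h_i(x_{jl})$ over block $i$. Since $\log N=o(b)$, Hoeffding's inequality makes these converge uniformly in $j$. Thus $\|\phi_j\|^2=W+o(1)$, and the last assertion follows in the same way.

To check the tail condition of lemma 4.1, we may assume that $g$ contains only interactions of order greater than $k$. For $l$ in block $i$, write $h_i(x_{jl})=\mu_i+\xi_l$. Let $g_S$ be the average of $g$ over the indices $l_i$ with $i\notin S$. Then $g_S=0$ for $|S|\le k$, so
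$$\langle\phi_j,g\rangle=\langle f_j,g\rangle=\sum_{|S|>k}\Big(\prod_{i\notin S}\mu_i\Big)b^{-|S|}\sum_{(l_i)_{i\in S}}g_S\big((l_i)_{i\in S}\big)\prod_{i\in S}\xi_{l_i}.$$
The term for each $S$ is a multilinear form whose coefficients have Euclidean norm at most $b^{-(k+1)/2}\|g\|$.

The $\xi_l$ are independent, centered, and in $[-1,1]$. By convexity, replacing them with independent random signs cannot decrease the $L_t$ norm of the form. Bonami's inequality states that, for $t\ge2$, a polynomial of degree at most $q$ in random signs has $L_t$ norm at most $t^{q/2}$ times its $L_2$ norm (O'Donnell 2014, chapter 9). Markov's inequality with $t=7\log N$ now gives the tail condition with
$$\gamma=C(\log N)^{q/2}b^{-(k+1)/2}.$$

By lemma 4.1, the off-diagonal part of $\|\sum c_j\phi_j\|^2$ is at most $(\varepsilon/2)\|\boldsymbol c\|^2+C\gamma^2(\log N)\|\boldsymbol c\|_1^2$ in absolute value. Finally, $\gamma^2\log N=n^{-\alpha(k+1)+o(1)}=o\{1/(n\log n)\}$. ∎

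*Proof of theorem 2.1(a).* Apply lemma 4.2 with $q=r$ and $h_i=1_{[0,\tau_i]}$. Then $f_j(T)$ indicates membership in a domain $A_T\in\mathcal A(\boldsymbol\tau)$, and $W=\theta\psi_k(\boldsymbol\tau)$. The event in the lemma involves only the covariates. We may assume $W>0$ and $3\varepsilon<W$.

Let $\mathcal G=\{|s|\le n\log n\}$. Under any design, $\Pr(\mathcal G^c)\le1/\log n$. By (7), (8), and consistency,

$$\mathrm E(1_{\mathcal G}\|\boldsymbol c\|^2)\ge2\mathrm E(1_{\mathcal G}\boldsymbol c^T\boldsymbol z)-\mathrm E\|\boldsymbol z\|^2\ge\{1-o(1)\}V_U.\tag{10}$$

On $\mathcal G$ we have $\|\boldsymbol c\|_1\le(n\log n)^{1/2}\|\boldsymbol c\|+CN$, so the lemma gives
$$\operatorname{ave}_T\Delta_{A_T}^2\ge(W-3\varepsilon)\|\boldsymbol c\|^2-o(V_U).$$
Hence $\operatorname{ave}_T\mathrm E\Delta_{A_T}^2\ge\{W-3\varepsilon-o(1)\}V_U$, while $\operatorname{ave}_TV_{A_T}=\{\theta+o(1)\}V_U$. The largest loss is at least the ratio of these averages, and $\varepsilon$ is arbitrary. ∎

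*Proof of theorem 2.2.* Put $\tilde c_j=I_jw_j-1$. Conditioning on $s$ gives $\mathrm E\Delta_A^2\ge\mathrm E(\sum_A\tilde c_jm_j)^2$. The ratio of this bound to $V_A$ is unchanged by scaling $h$, so assume $h\le1$. Let $h$ have mean $\mu$ and variance $\sigma_h^2$.

Apply lemma 4.2 with the same $h_1,\dots,h_r$ and with $h_{r+1}=h$, so that $l=l_{r+1}$ is averaged along with the domain. Now $W=\theta(\mu^2\psi_k+\sigma_h^2\psi_{k-1})$. Since $\tilde c_j=-1$ off $s$ and $\mathrm E|\sum\tilde c_j|=o(N)$, (7) and (10) hold for $\tilde{\boldsymbol c}$ with $m_j$ replaced by one and $V_U$ by $vN$.

As before, the average of $\mathrm E\Delta_A^2$ is at least $\{W-3\varepsilon-o(1)\}vN$. The average of $V_A$ is $\{\theta(\mu^2+\sigma_h^2)+o(1)\}vN$. Taking the ratio proves the theorem. ∎

### 4.2 A Fixed Number of Covariates

Increasing $\nu$ shrinks $\mathcal B(\nu)$, so in proving theorem 2.3(a) we may assume $Q^{1/2}\le\nu\le Q$. Fix $\varepsilon\in(0,1/2)$ and an integer $B\ge1/\varepsilon$. Choose $\ell$ with $2\nu\le nB^{-\ell}<2B\nu$, and put $\ell_0=\lfloor\ell/2\rfloor$. Both $\ell$ and $\ell_0$ are of order $\log n$.

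A vector $\boldsymbol a$ of nonnegative integers defines a partition of the cube into cells with sides $B^{-a_l}$. Let the matrix $\boldsymbol G_{\boldsymbol a}$ have entry one for pairs of units in the same cell, and zero otherwise. For $1\le t\le\ell_0$, let $\mathcal S_t$ be the set of $\boldsymbol a$ with $a_1=t$ and sum $\ell$. Its size $q_t$ is of order $\ell^{p-2}$. Define
$$\boldsymbol K=\frac1{\ell_0}\sum_{t=1}^{\ell_0}\frac1{q_t}\sum_{\boldsymbol a\in\mathcal S_t}\boldsymbol G_{\boldsymbol a}.$$
This matrix has unit diagonal, and $\boldsymbol c^T\boldsymbol K\boldsymbol c$ is a nonnegative combination of the $\Delta_A^2$ over cells $A$.

**Lemma 4.3** *If $\boldsymbol K$ is formed from $N'=O(n)$ independent uniform points, the expected number of its eigenvalues below $1-2\varepsilon$ is at most*
$$Cn\big[\exp\{-\min(\log n,Q/\nu)/C\}+\nu^{-3}\big].\tag{11}$$

*Proof.* Let $\mathcal F_t$ be generated by coordinates $2,\dots,p$ of all points and the first $t$ base-$B$ digits of their first coordinates. Let $Z_t(i,j)$ be the indicator that the $t$th digits of points $i$ and $j$ agree, minus $1/B$. Let $\boldsymbol W_t$ be the average of $\boldsymbol G_{(t-1,a_2,\dots,a_p)}$ over $\boldsymbol a\in\mathcal S_t$. Both matrices are positive semidefinite, and $\boldsymbol W_t$ is $\mathcal F_{t-1}$-measurable. With $\circ$ denoting the entrywise product,
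$$q_t^{-1}\sum_{\mathcal S_t}\boldsymbol G_{\boldsymbol a}=\boldsymbol Z_t\circ\boldsymbol W_t+\boldsymbol W_t/B\succeq\boldsymbol Z_t\circ\boldsymbol W_t\succeq0.$$

We first control the rows of $\boldsymbol W_t$. Given point $i$, the variables $Y_j=q_tW_t(i,j)$, $j\ne i$, are independent. The $u$th moment of $Y_j$ is a sum, over $\boldsymbol a^1,\dots,\boldsymbol a^u\in\mathcal S_t$, of the volume of the intersection of the corresponding cells around point $i$. That volume is at most
$$B^{1-\ell}\,B^{-\max_h\|\boldsymbol a^h-\boldsymbol a^1\|_1/2}.$$
Summing the geometric tails bounds the $u$th moment by $C_uq_tB^{-\ell}$.

Thus $\sum_jY_j^2$ has mean at most $Cq_t\nu$. Rosenthal's inequality bounds the tenth central moment of an independent sum by a constant times the fifth power of its variance plus the sum of the individual tenth central moments. Here that bound is $C(q_t\nu)^5$. Therefore, except with probability $C\nu^{-5}$,
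$$\sum_jW_t(i,j)^2\le\Lambda:=1+C\nu\ell^{2-p}.$$
Call $i$ *bad at $t$* if this fails, an $\mathcal F_{t-1}$-measurable event. Since $\ell_0\le C\nu^2$, the expected number of points that are ever bad is at most $Cn\nu^{-3}$.

Obtain $\boldsymbol K_t$ from $\boldsymbol Z_t\circ\boldsymbol W_t$ by deleting the off-diagonal entries in the rows and columns that are bad at $t$. It remains positive semidefinite. The off-diagonal entries of $\boldsymbol Z_t$ are centered, independent of $\mathcal F_{t-1}$, and uncorrelated for distinct unordered pairs. Given $\mathcal F_{t-1}$, the mean of $\boldsymbol K_t$ is therefore $(1-1/B)\mathbf I$, and the mean of $\boldsymbol K_t^2$ is diagonal with entries at most $\Lambda$.

We now use the method of Ahlswede and Winter (2002). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the conditional mean of $e^{-\lambda\boldsymbol K_t}$, for $\lambda>0$, is at most $\exp\{-\lambda(1-\varepsilon)+\lambda^2\Lambda/2\}\mathbf I$. The Golden-Thompson inequality states that $\operatorname{tr}e^{\boldsymbol X+\boldsymbol Y}\le\operatorname{tr}(e^{\boldsymbol X}e^{\boldsymbol Y})$ for symmetric matrices. Applying it successively bounds the mean of $\operatorname{tr}\exp(-\lambda\sum_t\boldsymbol K_t)$ by
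$$N'\exp[\ell_0\{-\lambda(1-\varepsilon)+\lambda^2\Lambda/2\}].$$
Take $\lambda=\varepsilon/\Lambda$. The expected number of eigenvalues of $\ell_0^{-1}\sum_t\boldsymbol K_t$ below $1-2\varepsilon$ is then at most $N'\exp\{-\ell_0\varepsilon^2/(2\Lambda)\}$.

Restoring the deleted entries is a perturbation of rank at most twice the number of points that are ever bad. Since $\ell_0/\Lambda\ge\min(\log n,Q/\nu)/C$, (11) follows. ∎

*Proof of theorem 2.3(a).* Let $R=\max_{\mathcal B(\nu)}L_A(w)$. We may assume $R\le1$. Each domain in (8) or its complement belongs to $\mathcal B(\nu)$, as does $U$. Hence $v\mathrm E|\boldsymbol c^T\boldsymbol m|\le CvV_U^{1/2}=o(V_U)$.

*Step 1: average over cells.* A cell contains fewer than $\nu/\pi$ population units with probability at most $e^{-\nu/4}$. There are $O(Qn/\nu)=O(n\nu)$ cells, so the expected number of such small cells is $O(n\nu^{-3})$. Delete their rank-one contributions from $\boldsymbol K$, obtaining $\boldsymbol K'$. The remaining cells belong to $\mathcal B(\nu)$, and $K'_{jj}\le1$. Thus

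$$\mathrm E(\boldsymbol c^T\boldsymbol K'\boldsymbol c)\le RV_U.\tag{12}$$

*Step 2: reduce to $O(n)$ units.* In case (i), put $\rho=1$ and $U'=U$. In case (ii), put $\rho=\pi/\varepsilon$, and generate $s$ as a Bernoulli($\varepsilon$) subsample of a Bernoulli($\rho$) sample $U'$. Let $I_j'$ indicate membership in $U'$, and define
$$c_j'=c_j-(I_j'/\rho-1)m_j,\qquad z_j'=(I_j/\pi-I_j'/\rho)m_j,\qquad v'=1/\pi-1/\rho.$$
Both vectors vanish off $U'$. Put $V'=v'\|\boldsymbol m\|^2$, so that $(1-\varepsilon)V_U\le V'\le V_U$. As in (7),
$$\boldsymbol c'^T\boldsymbol z'=v'\boldsymbol c'^T\boldsymbol m+\frac1{\rho\pi}\sum_{j\in U'\setminus s}m_j^2.$$
Since $\boldsymbol c-\boldsymbol c'$ has mean zero,

$$\mathrm E(\boldsymbol c'^T\boldsymbol z')=\{1+o(1)\}V',\qquad\mathrm E\|\boldsymbol z'\|^2=V'.\tag{13}$$

*Step 3: discard the small eigenvalues.* Restrict $\boldsymbol K'$ to $U'$, and let $\boldsymbol P$ project onto its eigenvectors with eigenvalues below $1-2\varepsilon$. By lemma 4.3 and step 1, the unconditional mean of $\operatorname{tr}\boldsymbol P$ is bounded by (11). In case (ii), the exponentially unlikely event $|U'|>2n/\varepsilon$ contributes only $o(1)$.

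By Markov's inequality, with high probability $\mathrm E\operatorname{tr}\boldsymbol P=o(n)$. If $\nu=o(Q/\log\log n)$, then $\mathrm E\operatorname{tr}\boldsymbol P=o(n/\nu)$. These events do not depend on the weights. Given $U'$, the vector $\boldsymbol z'$ is centered with covariance at most $C\pi^{-2}\mathbf I$, so
$$\mathrm E\|\boldsymbol P\boldsymbol z'\|^2\le C\pi^{-2}\,\mathrm E\operatorname{tr}\boldsymbol P.$$

If the design effect is bounded, then $\mathrm E\|\boldsymbol c'\|^2\le Cn/\pi^2$. For unrestricted weights in case (i), order the units by their first covariate. Each unit is the difference of two nested boxes containing $\lceil\nu/\pi\rceil$ and $\lceil\nu/\pi\rceil+1$ consecutive units. Since $R\le1$, this gives $\mathrm Ec_j^2\le C\nu$, and so $\mathrm E\|\boldsymbol c'\|^2\le Cn\nu$. In both situations, the Cauchy-Schwarz inequality yields
$$\mathrm E|\boldsymbol c'^T\boldsymbol P\boldsymbol z'|=o(n/\pi^2)=o(V').$$

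*Step 4: conclude.* By (13), step 3, and the Cauchy-Schwarz inequality, $\mathrm E\|(\mathbf I-\boldsymbol P)\boldsymbol c'\|^2\ge\{1-o(1)\}V'$. Therefore
$$\mathrm E(\boldsymbol c'^T\boldsymbol K'\boldsymbol c')\ge\{(1-2\varepsilon)(1-\varepsilon)-o(1)\}V_U.$$
The entries of $\boldsymbol c-\boldsymbol c'$ are independent and centered. Its quadratic form in $\boldsymbol K'$ thus has mean at most $(1/\rho-1)\|\boldsymbol m\|^2\le2\varepsilon V_U$ for large $N$. The triangle inequality and (12) give
$$R^{1/2}\ge\{(1-2\varepsilon)(1-\varepsilon)\}^{1/2}-(2\varepsilon)^{1/2}-o(1).$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 5. SUMMARY

For the populations studied here, part of the gap between the lasso and its weighted approximations is a cost of weighting itself. With polynomially many covariates, weights recover the gain carried by interactions of order below $\log n/\log p$, and no equal probability design with consistent weights can recover more in all domains. Attaining the bound generally requires using the study variable, and under Bernoulli sampling it is enough to use it for lasso selection. With a fixed number of covariates, the cost appears in domains with expected sample size of smaller order than $(\log n)^{p-1}$. An agency that wants the full gain in domains it cannot anticipate should release fitted values for the frame, so that users can compute (1).

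Several questions remain. We have not determined the loss when $1/\alpha$ is an integer or when $\nu$ is of exact order $(\log n)^{p-1}$. For unrestricted weights, theorem 2.3 requires a nonvanishing sampling fraction and leaves a factor of $\log\log n$. Our weights are close to the design weights in mean square, but need not all be positive. Correlated covariates, unequal inclusion probabilities, and finite-sample accuracy are not treated.

## References

Adamczak, R., A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann (2011), "Restricted Isometry Property of Matrices with Independent Columns and Neighborly Polytopes by Random Sampling," *Constructive Approximation*, 34, 61–88.

Ahlswede, R., and A. Winter (2002), "Strong Converse for Identification via Quantum Channels," *IEEE Transactions on Information Theory*, 48, 569–579.

Ben-Michael, E., A. Feller, and E. Hartman (2021), "Multilevel Calibration Weighting for Survey Data," arXiv:2102.09052.

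Cytrynbaum, M. (2026), "The Limits of Experimental Design: Covariate Balance Beyond Low Dimension," arXiv:2608.18057.

Dagdoug, M., C. Goga, and D. Haziza (2023), "Model-Assisted Estimation in High-Dimensional Settings for Survey Data," *Journal of Applied Statistics*, 50, 761–785.

Estevao, V. M., and C. E. Särndal (1999), "The Use of Auxiliary Information in Design-Based Estimation for Domains," *Survey Methodology*, 25, 213–221.

——— (2004), "Borrowing Strength Is Not the Best Technique Within a Wide Class of Design-Consistent Domain Estimators," *Journal of Official Statistics*, 20, 645–669.

Ferreira, J. P. (2026), "Direct Domain Estimation via Regression-Tree-Assisted Estimators in the Production of Official Statistics," arXiv:2606.08289.

Ghorbani, B., S. Mei, T. Misiakiewicz, and A. Montanari (2021), "Linearized Two-Layers Neural Networks in High Dimension," *Annals of Statistics*, 49, 1029–1054.

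Godambe, V. P., and V. M. Joshi (1965), "Admissibility and Bayes Estimation in Sampling Finite Populations. I," *Annals of Mathematical Statistics*, 36, 1707–1722.

Kasiviswanathan, S. P., M. Rudelson, A. Smith, and J. Ullman (2010), "The Price of Privately Releasing Contingency Tables and the Spectra of Random Matrices with Correlated Rows," *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pp. 775–784.

Liberty, E., M. Mitzenmacher, J. Thaler, and J. Ullman (2016), "Space Lower Bounds for Itemset Frequency Sketches," *Proceedings of the 35th ACM Symposium on Principles of Database Systems*; arXiv:1407.3740.

McConville, K. S., F. J. Breidt, T. C. M. Lee, and G. G. Moisen (2017), "Model-Assisted Survey Regression Estimation with the Lasso," *Journal of Survey Statistics and Methodology*, 5, 131–158.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, New York: Cambridge University Press.

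Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Roth, K. F. (1954), "On Irregularities of Distribution," *Mathematika*, 1, 73–79.

Ta, T., J. Shao, Q. Li, and L. Wang (2020), "Generalized Regression Estimators with High-Dimensional Covariates," *Statistica Sinica*, 30, 1135–1154.

Wainwright, M. J. (2009), "Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso)," *IEEE Transactions on Information Theory*, 55, 2183–2202.

Wu, C., and R. R. Sitter (2001), "A Model-Calibration Approach to Using Complete Auxiliary Information from Survey Data," *Journal of the American Statistical Association*, 96, 185–193.
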